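\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Exceptional times for the adjoint equation\\ in stochastic boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum principle for a parabolic stochastic equation controlled through the boundary involves a trace of the adjoint process. Guatteri proved that this trace exists at every time before the horizon when the boundary map takes values in the domain of a fractional power of order $\alpha>1/2$ of the generator. We show that this threshold is sharp, even without boundary noise, and we describe what happens below it for bounded control sets. For $0<\alpha\le 1/2$, the times at which the trace fails to exist form a set of Hausdorff dimension at most $1-2\alpha$, and this bound is attained. For a scalar control and a self-adjoint generator with non-compact resolvent, a set of times bounded away from the horizon can be exceptional for an optimal control if and only if it is polar for an explicit kernel. In our examples the optimal control is unique, the noise coefficient is affine and nonlocal in the state, and the cost is nonconvex. There are no exceptional times for additive noise, or for optimal controls of convex problems with a Hilbert--Schmidt noise coefficient.
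\end{abstract}

\section{Introduction}

Necessary conditions for the optimal control of stochastic evolution equations go back to Bensoussan \cite{Ben} and to Hu and Peng \cite{HP1}. Controlled diffusion coefficients and space-time white noise were treated later, see \cite{FHT1,FHT2,LZ}. Problems with control and noise on the boundary were studied by dynamic programming in \cite{DFT,FG}, and by the maximum principle in \cite{G,GM} and, for dynamical boundary conditions, in \cite{BZ}.

Our starting point is the paper of Guatteri \cite{G}. There the control acts through the unbounded operator $B=(\lambda-A)D$, where $A$ generates an analytic semigroup and $D$ takes values in $D((\lambda-A)^\alpha)$. The Hamiltonian contains the trace $B^*Y_t$ of the adjoint process $Y$. The central regularity result, \cite[Proposition 3.1]{G}, states that for $\alpha>1/2$ this trace exists almost surely at \emph{every} time $t<T$. The restriction on $\alpha$ is attributed in \cite{G} to the boundary noise, and the deterministic theory needs only $\alpha>0$, see \cite{LT}. One might therefore expect the restriction to disappear together with the boundary noise. We show that it does not, and we determine how much of the statement survives. We know of no earlier result on either question.

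As a model, take the heat equation on the half-line with Dirichlet control,
\begin{equation}\label{heat}
\left\{\begin{array}{l}
dy(t)=\big(\partial_\xi^2y(t)+F(t,y(t))\big)\,dt+G(t,y(t))\,dW_t,\qquad t\in[0,T],\ \xi>0,\\[3pt]
y(t,0)=u_t,\qquad y(0,\cdot)=0,
\end{array}\right.
\end{equation}
with $F$ and $G$ defined on $L^2(0,\infty)$. Here $\alpha<1/4$, and $B^*Y_t$ is the derivative $\partial_\xi Y_t(0)$. Call a time \emph{exceptional} if the trace does not exist at that time. We prove that a nonempty compact subset of $[0,T)$ is the set of exceptional times of some optimal control if and only if its Riesz capacity of order $1/2$ is zero. A set of dimension $1/2$ occurs already for controls with values in $\{0,1\}$.

For the abstract equation we keep the other hypotheses of \cite{G} and take the control set bounded. Our results are the following.
\begin{itemize}
\item For $0<\alpha\le1/2$ the exceptional times have dimension at most $1-2\alpha$ (Theorem \ref{upper}). The bound is attained, and the statement of \cite{G} fails already at $\alpha=1/2$ (Theorem \ref{sharp}).
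\item For a scalar control and a self-adjoint $A$ with non-compact resolvent, the subsets of $[0,T_0]$, $T_0<T$, that can consist of exceptional times are exactly the polar sets of the kernel $\kappa(t)=\int_{|t|/2}^\infty|e^{r(A-\lambda)}B|^2dr$ (Theorem \ref{main}).
\item For every $\alpha>0$ the trace exists and is continuous on $[0,T)$ if the noise is additive (Proposition \ref{cont}). The same holds for optimal controls of convex problems with a Hilbert--Schmidt noise coefficient (Theorem \ref{convex}).
\end{itemize}

The upper bounds hold because $B^*Y$ is dominated by a potential of a square integrable function. That such potentials are finite outside sets of capacity zero is classical \cite{Beu,AH}. The main work is in the converse. The drift of the adjoint equation cannot be prescribed: the data are deterministic and have Lipschitz derivatives, and the singularities have to be produced by the optimal control itself. Theorem \ref{convex} shows that optimality can prevent this. In our construction the controller may first lower the volatility of countably many martingales, and then bets on their signs. The bets create kinks in the optimal cost, and these make the adjoint process singular. The coefficients we use are nonlocal, degenerate, and in general not smooth in time. Exceptional sets have Lebesgue measure zero, so our examples do not contradict a maximum principle stated for almost every $t$.

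Section 2 contains the hypotheses and definitions, and Section 3 the upper bounds. In Section 4 we construct the examples, prove the characterization and treat convex problems. Section 5 applies the results to \eqref{heat} and to the exponent $\alpha$.

\section{Preliminaries and setting of the problem}

\subsection{Notation}

The spaces $H,U,\Xi,K$ are real separable Hilbert spaces, and $L_2$ denotes Hilbert--Schmidt operators. The process $W$ is a cylindrical Wiener process in $\Xi$, and $\tilde W$ is an independent $Q$-Wiener process in $K$. Their augmented filtration is $(\F_t)$, and $\E_t$ is the conditional expectation given $\F_t$. For $E\subset\R$ we write $|E|$ for the Lebesgue measure and $E_\delta$ for the open $\delta$-neighbourhood. The positive constants $c,C$ may change from line to line.

\subsection{The control problem and the adjoint process}

Let $U_{ad}\subset U$ be nonempty and bounded. An admissible control is a predictable process with values in $U_{ad}$. The state equation and the cost to be minimized are
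\begin{gather}
dX_t=(AX_t+F(t,X_t))\,dt+(\lambda-A)Du_t\,dt+(\lambda-A)D_1\,d\tilde W_t+G(t,X_t)\,dW_t,\quad X_0=x_0,\label{state}\\
J(u)=\E\int_0^Tl(t,X_t,u_t)\,dt+\E h(X_T).\nonumber
\end{gather}
We use the hypotheses {\bf(A)} and {\bf(B)} of \cite{G}, with a wider range for $\alpha$.
\begin{enumerate}
\item[\bf(A.1)] $A$ generates an analytic semigroup on $H$ with $|e^{tA}|\le Me^{\omega t}$, and $\lambda>\omega$.
\item[\bf(A.2)] $F:[0,T]\times H\to H$ and $G:[0,T]\times H\to L(\Xi,H)$ are measurable and continuous in $t$. There are $L>0$ and $\gamma\in[0,1/2)$ such that, for all $t$ and all $s\in(0,T]$, the maps $F(t,\cdot):H\to H$ and $s^\gamma e^{sA}G(t,\cdot):H\to L_2(\Xi,H)$ are $L$-Lipschitz and have norm at most $L$ at the origin.
\item[\bf(A.3)] These maps are differentiable, with $L$-Lipschitz derivatives.
\item[\bf(A.4)] $D\in L(U,D((\lambda-A)^\alpha))$ for some $\alpha\in(0,1)$.
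\item[\bf(A.5)] $|e^{sA}(\lambda-A)D_1\sqrt Q|_{L_2(K,H)}\le Cs^{-\beta}$ on $(0,T]$, for some $\beta<1/2$.
\item[\bf(B)] $l:[0,T]\times H\times U\to\R$ is measurable and $l(\cdot,0,0)$ is bounded. The functions $l(t,\cdot,u)$ and $h$ are $L$-Lipschitz and have $L$-Lipschitz derivatives. The functions $l(t,x,\cdot)$ have a common modulus of continuity.
\end{enumerate}
Replacing $A$ by $A-\lambda$ and $F(t,x)$ by $F(t,x)+\lambda x$, we assume from now on that $\lambda=0$ and $\omega<0$. Set
\[
b(r)=e^{rA}B=-Ae^{rA}D\in L(U,H),\qquad r>0 .
\]
This function is continuous, $|b(r)|\le Cr^{\alpha-1}$, and $\int_0^\infty b(r)\,dr=D$. The control term $\int_0^tb(t-s)u_s\,ds$ is therefore bounded and continuous. The usual fixed point argument, as in \cite[Proposition 2.1]{G}, gives a unique mild solution of \eqref{state}, with $\sup_t\E|X_t|^q<\infty$ for all finite $q$.

Fix an admissible control $\bar u$ with state $\bar X$. All derivatives $F_x,G_x,l_x,h_x$ below are evaluated along $(\bar X,\bar u)$. The adjoint equation of \cite{G} is
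\begin{equation}\label{bsde}
-dY_t=(A^*Y_t+F_x^*Y_t+G_x^*Z_t-l_x)\,dt-Z_t\,dW_t-\tilde Z_t\,d\tilde W_t,\qquad Y_T=-h_x .
\end{equation}
If $\gamma=0$ or $G_x=0$, it has a unique square integrable mild solution \cite{HP2}. Its first component is characterized by the duality relation
\begin{equation}\label{dual}
\E\la Y_t,\eta\ra=-\E\int_t^T\la l_x,X^{t,\eta}_s\ra\,ds-\E\la h_x,X^{t,\eta}_T\ra,\qquad\eta\in L^2(\F_t;H),
\end{equation}
where $X^{t,\eta}$ is the mild solution of $dX=(A+F_x)X\,ds+G_xX\,dW$ with $X_t=\eta$. For $\gamma>0$ the term $G_x^*Z$ needs an interpretation, and we take \eqref{dual} as the definition of $Y$, in the spirit of \cite{FHT2,LZ}. By Proposition \ref{rep} below, $Y$ has a version with continuous paths in $H$, and we always use it.

We define the trace of $y\in H$ by
\[
B^*y=\lim_{\delta\downarrow0}b(\delta)^*y
\]
when the limit exists in $U$. It exists, in particular, if $y\in D((-A^*)^{1-\alpha})$. The random set of \emph{exceptional times} is
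\[
\N=\{t\in[0,T):\ B^*Y_t\text{ does not exist}\}.
\]
At the exceptional times that we construct, $b(\delta)^*Y_t\to-\infty$. They therefore remain exceptional if one asks only that $b(\delta)^*Y_t$ stay bounded.

\subsection{Polar sets}

The exact description of $\N$ is given under the following hypothesis.
\begin{enumerate}
\item[\bf(S)] $U=\R$ and $A$ is self-adjoint.
\end{enumerate}
Then $D$ and $b(r)$ are vectors of $H$. Let $\nu$ be the spectral measure of $-A$ at $D$. We identify the cyclic subspace generated by $D$ with $L^2(\nu)$, so that $D=1$ and $b(r)(\zeta)=\zeta e^{-r\zeta}$. For nonnegative $f\in L^2(ds\otimes\nu)$ put
\[
\mathcal Uf(t)=\int_t^\infty\!\!\int\zeta e^{-(s-t)\zeta}f(s,\zeta)\,\nu(d\zeta)\,ds,
\qquad
\kappa(t)=\frac12\int\zeta e^{-|t|\zeta}\nu(d\zeta)=\int_{|t|/2}^\infty|b(r)|^2dr .
\]
A set $E\subset\R$ is \emph{polar} if $\mathcal Uf=\infty$ on $E$ for some such $f$. Countable unions of polar sets are polar.

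The kernel of $\mathcal U$ is nonnegative and lower semicontinuous in $t$. Moreover $\|\mathcal U^*\mu\|_{L^2}^2=\iint\kappa(t-t')\,\mu(dt)\mu(dt')$ for positive measures $\mu$. The duality theorem for $L^2$ capacities \cite[Proposition 2.3.7, Theorem 2.5.1, Corollary 2.5.2]{AH} therefore gives the usual criterion: \emph{a Borel set $E$ is polar if and only if}
\begin{equation}\label{energy}
\iint\kappa(t-t')\,\mu(dt)\mu(dt')=\infty\quad\text{\emph{for every probability measure $\mu$ carried by $E$.}}
\end{equation}

\section{Regularity of the adjoint process}

In this section {\bf(A)} and {\bf(B)} hold, and $\bar u$ is any admissible control.

\begin{proposition}\label{rep}
There is a predictable process $\Psi$ in $H$ with $\E\int_0^T(T-s)^{2\gamma}|\Psi_s|^2ds<\infty$ such that
\begin{equation}\label{repY}
Y_t=-e^{(T-t)A^*}\E_th_x+\int_t^Te^{(s-t)A^*}\E_t\Psi_s\,ds .
\end{equation}
If $\gamma=0$ or $G_x=0$, one can take $\Psi=F_x^*Y+G_x^*Z-l_x$. The conditional expectations can be chosen jointly measurable and continuous in $t$. The right side of \eqref{repY} is then continuous in $t$, and $\Psi^*_s=\sup_t|\E_t\Psi_s|$ satisfies $\E\int_0^T(T-s)^{2\gamma}(\Psi_s^*)^2ds<\infty$.
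\end{proposition}

\begin{proof}
Let $\mathcal H$ be the space of predictable processes $z$ with $\|z\|^2=\E\int_0^T(T-s)^{-2\gamma}|z_s|^2ds<\infty$. Put
\[
(\mathcal Kz)_s=\int_0^se^{(s-r)A}F_xz_r\,dr+\int_0^se^{(s-r)A}G_xz_r\,dW_r .
\]
Let $\theta=1-2\gamma$. By {\bf(A.2)} and induction,
\[
\E|(\mathcal K^nz)_s|^2\le\frac{C^n}{\Gamma(n\theta)}\int_0^s(s-r)^{n\theta-1}\E|z_r|^2dr .
\]
Hence $\E|(\mathcal Kz)_T|^2\le C\|z\|^2$ and $\|\mathcal K^n\|^2\le C^n/\Gamma(n\theta)$. In particular $I-\mathcal K$ is invertible on $\mathcal H$. Writing $z=(I-\mathcal K)^{-1}f$, we see that
\[
f\longmapsto-\E\int_0^T\la l_x,z_s\ra\,ds-\E\la h_x,(\mathcal Kz)_T\ra
\]
is a bounded functional on $\mathcal H$. It thus equals $\E\int_0^T\la\Psi_s,f_s\ra ds$ for some $\Psi$ with the stated integrability. For $f_s=1_{s>t}e^{(s-t)A}\eta$ we have $z=1_{(t,T]}X^{t,\eta}$ and $X^{t,\eta}_T=e^{(T-t)A}\eta+(\mathcal Kz)_T$. So \eqref{dual} gives \eqref{repY}. The second assertion follows by conditioning the mild form of \eqref{bsde}.

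Martingales of $(\F_t)$ are continuous. The required version of $\E_t\Psi_s$ therefore exists if $\Psi$ is a step function of $s$, and in general by approximation and Doob's inequality. The same inequality gives the bound on $\Psi^*$. Since $2\gamma<1$, almost surely $\Psi^*\in L^1(0,T)$, and continuity follows by dominated convergence.
\end{proof}

\begin{theorem}\label{upper}
\begin{enumerate}
\item[(i)] If $\alpha\le1/2$, then almost surely $\N$ has Hausdorff dimension at most $1-2\alpha$.
\item[(ii)] Under {\bf(S)}, the set $\N$ is almost surely polar. The set $\{t:\mathbb P(t\in\N)>0\}$ is also polar.
\end{enumerate}
\end{theorem}

\begin{proof}
Almost surely, for all $t<T$ and $\delta>0$,
\begin{equation}\label{trace}
b(\delta)^*Y_t=-b(T-t+\delta)^*\E_th_x+\int_t^Tb(s-t+\delta)^*\E_t\Psi_s\,ds .
\end{equation}
The first term converges as $\delta\to0$, and so does the part of the integral away from $s=t$. Thus $t\notin\N$ whenever the integrand has, near $s=t$, an integrable majorant independent of $\delta$.

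(i) One majorant is $C(s-t)^{\alpha-1}\Psi_s^*$. With $f(s)=(T-s)^\gamma\Psi^*_s$, which belongs to $L^2(0,T)$, we obtain
\[
\N\subset\Big\{t:\int_t^T(s-t)^{\alpha-1}f(s)\,ds=\infty\Big\}.
\]
Suppose this Borel set has dimension larger than some $d>1-2\alpha$. By Frostman's lemma it carries a probability measure $\mu$ with $\iint|t-t'|^{-d}d\mu\,d\mu<\infty$. The Cauchy--Schwarz inequality gives
\[
\Big(\int\!\!\int_t^T(s-t)^{\alpha-1}f(s)\,ds\,\mu(dt)\Big)^2\le C\|f\|_{L^2}^2\iint|t-t'|^{-d}\mu(dt)\mu(dt')<\infty,
\]
a contradiction.

(ii) Let $\pi$ be the orthogonal projection of $H$ onto $L^2(\nu)$, and put
\[
f(s,\zeta)=1_{(0,T)}(s)\,(T-s)^\gamma\sup_{t\in\mathbb Q\cap[0,T]}|(\pi\E_t\Psi_s)(\zeta)| .
\]
Doob's inequality, applied for almost every $(s,\zeta)$, shows that $\E\|f\|^2_{L^2(ds\otimes\nu)}<\infty$. Order intervals of $L^2(\nu)$ are closed, so $|\pi\E_t\Psi_s|\le(T-s)^{-\gamma}f(s,\cdot)$ for all $t$. The integrand in \eqref{trace} is therefore bounded by
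\[
(T-s)^{-\gamma}\int\zeta e^{-(s-t)\zeta}f(s,\zeta)\,\nu(d\zeta),
\]
and $\N\subset\{\mathcal Uf=\infty\}$. Finally, let $\bar f=(\E f^2)^{1/2}$. If $\mathcal U\bar f(t)<\infty$, then $\E\,\mathcal Uf(t)<\infty$, so that $\mathbb P(t\in\N)=0$.
\end{proof}

\begin{proposition}\label{cont}
Let $1<q<\infty$ and $1/q+1/q'=1$. Suppose that $|b|\in L^{q'}(0,T)$ and that $\E\int_0^{T'}|\Psi_s|^qds<\infty$ for every $T'<T$. Then almost surely $\N=\emptyset$ and $B^*Y$ is continuous on $[0,T)$. This applies in each of the following cases:
\begin{enumerate}
\item[(i)] $\int_0^T|b(r)|^2dr<\infty$, which holds if $\alpha>1/2$;
\item[(ii)] $G$ does not depend on $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the inequalities of Doob and H\"older, almost surely $\int_t^{t+\e}|b(s-t)|\Psi^*_s\,ds\to0$ as $\e\to0$, locally uniformly in $t<T$. Since $|b(r+\delta)|\le M|b(r)|$, we may let $\delta\to0$ in \eqref{trace} for every $t<T$. In the limit, the integral over $(t+\e,T)$ is continuous in $t$ by dominated convergence. Hence $B^*Y$ is continuous.

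In case (i) take $q=2$. In case (ii), $Y$ is bounded by \eqref{dual}, so $\Psi=F_x^*Y-l_x$ is bounded, and we take $q>1/\alpha$.
\end{proof}

\section{Exceptional times of optimal controls}

\subsection{A family of solvable problems}

The construction needs infinitely many slow modes but does not need self-adjointness. In this subsection we assume {\bf(A.1)}, {\bf(A.4)} and
\begin{enumerate}
\item[\bf(R)] $U=\R$, $D\ne0$, and $H$ is the orthogonal sum of two subspaces $H_0,H_1$ invariant under the semigroup. The space $H_1$ is infinite dimensional and $A$ is bounded on it.
\end{enumerate}
Let $\Pi_0,\Pi_1$ be the two projections. Choose an orthonormal sequence $(e_k)$ in $H_1$, orthogonal to $A\Pi_1D$, and write $x^k=\la x,e_k\ra$. Let
\[
\mathcal C=\{y\in H_0:\ \la y,b(r)\ra\ge0\text{ for all }r>0\}.
\]
Fix $T_1\in(0,T)$. The parameters of the problem are:
\begin{itemize}
\item numbers $a_k>0$ with $\sum a_k^2<\infty$;
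\item nonzero continuous functions $g_k\ge0$ on $[0,T]$, vanishing on $[T_1,T]$, such that $\sum g_k^2$ converges uniformly;
\item vectors $n_k\in\mathcal C$ with $|n_k|\le1/|D|$, and unit vectors $w_k\in\Xi$.
\end{itemize}
The real Brownian motions $W^k=\la W,w_k\ra$ need not be independent. We take $x_0=0$, $D_1=0$, $h=0$ and
\[
F(x)=-A\Pi_1x,\qquad G(t,x)w=\sum_kg_k(t)\big(1-\la n_k,x\ra\big)\la w_k,w\ra\,e_k .
\]
These coefficients satisfy {\bf(A)} with $\gamma=0$.

For $t\le T_1$ the running cost is $l(t,x,u)=u$. For $t>T_1$ we use the functions
\[
\varphi_1(z)=z(1+z^2)^{-1/2},\qquad\varphi_2(z)=2(1+z^2)^{1/2}
\]
in one of two ways.

\emph{Type I.} Here $U_{ad}=[0,1]$. Let $\Sigma$ be the ternary Cantor set. Let $\psi_k:\R\to[-1,1]$ be uniformly continuous, and equal on $\Sigma$ to $-1$ or $1$ according as the $k$-th ternary digit is $0$ or $2$. Put
\[
l(t,x,u)=\operatorname{dist}(u,\Sigma)-\frac1{T-T_1}\sum_ka_k^2\big[\psi_k(u)\varphi_1(x^k/a_k)+\varphi_2(x^k/a_k)\big].
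\]

\emph{Type II.} Here $U_{ad}=\{0,1\}$, and we require $\sum a_k<\infty$. Partition $(T_1,T]$ into intervals $J_k$ with lengths proportional to $a_k$. Let $\psi(u)$ be $2u-1$ truncated to $[-1,1]$, and put
\[
l(t,x,u)=-\frac{a_k}{|J_k|}\big[\psi(u)\varphi_1(x^k)+\varphi_2(x^k)\big],\qquad t\in J_k .
\]

Both costs satisfy {\bf(B)}, because $\varphi_1$ and the first two derivatives of $\varphi_1,\varphi_2$ are bounded, and $\sum a_k^2<\infty$.

Let $\Phi=|\varphi_1|+\varphi_2$. In the sense of distributions,
\[
\Phi''=2\delta_0+(1+z^2)^{-3/2}\Big(2-\frac{3|z|}{1+z^2}\Big)\ge2\delta_0 .
\]
Set $\Phi_k(z)=a_k^2\Phi(z/a_k)$ for type I and $\Phi_k(z)=a_k\Phi(z)$ for type II. In both cases $\Phi_k$ is convex, and
\begin{equation}\label{Phi}
|\Phi_k'|\le3a_k,\qquad\Phi_k''\ge2a_k\delta_0 .
\end{equation}
Finally, put $S^k_t=\int_0^tg_k\,dW^k$ and $v_k(t)=\int_t^Tg_k(s)^2ds$.

\begin{proposition}\label{opt}
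The problem has a unique optimal control $\bar u$. It vanishes on $[0,T_1]$, its state satisfies $\bar X^k=S^k$, and
\begin{equation}\label{lx}
-\int_{T_1}^Tl_x(t,\bar X_t,\bar u_t)\,dt=\sum_k\Phi_k'(S^k_T)\,e_k .
\end{equation}
\end{proposition}

\begin{proof}
For every admissible $u$, the choice of $F$ and of the $e_k$ gives
\[
\Pi_0X_t=\int_0^t\Pi_0b(t-s)u_s\,ds,\qquad X^k_t=\int_0^t\sigma^k_s\,dW^k_s,\qquad\sigma_s^k=g_k(s)\big(1-\la n_k,X_s\ra\big).
\]
Since $n_k\in\mathcal C$ and $0\le u\le1$, we have $0\le\la n_k,X_s\ra\le\la n_k,D\ra\le1$. Hence $0\le\sigma^k\le g_k$.

The coordinates $X^k$ are constant after $T_1$. Minimizing $l$ pointwise in $u$ on $(T_1,T]$, we find
\begin{equation}\label{lowJ}
J(u)\ge\E\int_0^{T_1}u_t\,dt-\sum_k\E\Phi_k(X^k_T).
\end{equation}
Next, $\E\Phi_k(X^k_T)\le\E\Phi_k(S^k_T)$. This is a case of Hajek's comparison theorem \cite{Haj}, and can be seen directly. If $W'$ is an independent Brownian motion, then $X^k_T+\int_0^T(g_k^2-(\sigma^k)^2)^{1/2}dW'$ has the law of $S^k_T$, by L\'evy's theorem. Its conditional expectation given $\F_T$ is $X^k_T$, so Jensen's inequality applies.

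Thus $J(u)\ge-\sum_k\E\Phi_k(S^k_T)$. Equality holds if and only if $u=0$ almost everywhere on $[0,T_1]$, so that $X^k=S^k$, and $u_t$ minimizes $l(t,X_t,\cdot)$ afterwards. Almost surely all the $S^k_T$ are nonzero, so this minimizer is unique. For type I it is the point of $\Sigma$ with $\psi_k(u)=\operatorname{sign}S^k_T$ for all $k$. For type II it is given by $\psi(u_t)=\operatorname{sign}S^k_T$ on $J_k$. These values are $\F_{T_1}$-measurable, so the resulting control is admissible. Substituting it in $l_x$ gives \eqref{lx}.
\end{proof}

Let $p_v$ be the centred Gaussian density of variance $v$. Define
\[
\rho_k(t)=(\Phi_k''*p_{v_k(t)})(S^k_t),\qquad\bar\rho_k=\frac{2a_k}{\sqrt{2\pi v_k(0)}},\qquad m_k(t)=\int_t^Tg_k(s)^2\la n_k,b(s-t)\ra\,ds,
\]
with $\rho_k(t)=0$ when $v_k(t)=0$. The functions $m_k$ are nonnegative and continuous. By \eqref{Phi},
\begin{equation}\label{rho}
\rho_k(t)\ge2a_k\,p_{v_k(t)}(S^k_t)\qquad\text{if }v_k(t)>0 .
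\end{equation}
We write $u^{t,\e}$ for the spike variation equal to $1$ on $[t,t+\e]$ and to $\bar u$ elsewhere.

\begin{proposition}\label{adj}
For the optimal control, the following statements hold almost surely, for all $t<T$ simultaneously.
\begin{enumerate}
\item[(i)] If $\sum_k\rho_k(t)m_k(t)=\infty$, then $b(\delta)^*Y_t\to-\infty$ as $\delta\to0$.
\item[(ii)] If all but finitely many $g_k$ vanish on a common neighbourhood of $t$, then $t\notin\N$.
\item[(iii)] If $\sum_k\bar\rho_km_k(t)=\infty$, then $(J(u^{t,\e})-J(\bar u))/\e\to\infty$ as $\e\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\eta\in L^2(\F_t;H_0)$. Then $\Pi_0X^{t,\eta}_s=e^{(s-t)A}\eta$, and for $s\ge\max(t,T_1)$,
\[
\la X^{t,\eta}_s,e_k\ra=-\int_t^Tg_k(r)\la n_k,e^{(r-t)A}\eta\ra\,dW^k_r .
\]
Insert this and \eqref{lx} in \eqref{dual}. Since $\sum a_k\|g_k\|_{L^2}<\infty$, we may work term by term. Given $\F_t$, this integral and $S^k_T$ are jointly Gaussian. Gaussian integration by parts then gives, for each $t$ almost surely,
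\begin{equation}\label{Yexp}
\Pi_0Y_t=-\sum_k\rho_k(t)\int_t^Tg_k(s)^2e^{(s-t)A^*}n_k\,ds .
\end{equation}
It also gives the deterministic bound
\begin{equation}\label{unif}
\rho_k(t)v_k(t)=\int\Phi_k'(S^k_t+z)\,z\,p_{v_k(t)}(z)\,dz\le3a_kv_k(t)^{1/2}\le3a_k\|g_k\|_{L^2}.
\end{equation}
Hence each term of \eqref{Yexp} is continuous in $t$, including at the first zero of $v_k$, and the series converges uniformly. So almost surely \eqref{Yexp} holds for all $t$, and
\[
b(\delta)^*Y_t=\la\Pi_1Y_t,b(\delta)\ra-\sum_k\rho_k(t)\int_t^Tg_k(s)^2\la n_k,b(s-t+\delta)\ra\,ds .
\]
The first term has a finite limit, because $A$ is bounded on $H_1$. The integrands are nonnegative, so (i) follows from Fatou's lemma. Each single term of the series converges as $\delta\to0$, since $b$ is integrable. In case (ii), all but finitely many terms involve only values of $s-t$ bounded away from $0$, and they are dominated by a constant times \eqref{unif}. This proves (ii).

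In case (iii) we have $t<T_1$, and we take $\e<T_1-t$. Under $u^{t,\e}$ the process $\sigma^k$ is deterministic. As $(1-z)^2\le1-z$ on $[0,1]$, the centred Gaussian variable $X^k_T$ has variance at most $v_k(0)-\int_t^{t+\e}m_k(r)\,dr$. For $0<v\le v_k(0)$,
\[
\frac{d}{dv}\int\Phi_k\,p_v\,dz=\frac12(\Phi_k''*p_v)(0)\ge\frac{\bar\rho_k}2 .
\]
By \eqref{lowJ} we obtain $J(u^{t,\e})-J(\bar u)\ge\frac12\int_t^{t+\e}\sum_k\bar\rho_km_k(r)\,dr$. The integrand is lower semicontinuous and infinite at $t$, which proves (iii).
\end{proof}

We say that a problem \emph{blows up on $E$} if it has a unique optimal control and, almost surely, for all $t\in E$,
\[
\lim_{\delta\downarrow0}b(\delta)^*Y_t=-\infty,\qquad\lim_{\e\downarrow0}\frac{J(u^{t,\e})-J(\bar u)}\e=+\infty .
\]
In particular $E\subset\N$. The second limit says that the cost of a spike variation starting in $E$ has no first order expansion.

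\begin{lemma}\label{steps}
Let $y_j:[0,T_1]\to\mathcal C$, $j\ge1$, be nonzero step functions with $\sum_j\|y_j\|_{L^2}<\infty$. There is a problem of type I, with $\Xi=\R$, that blows up on
\[
\Big\{t\in[0,T_1):\ \sum_j\int_t^{T_1}\la y_j(s),b(s-t)\ra\,ds=\infty\Big\},
\]
and for which almost surely $\N\subset\bigcap_n\overline{\bigcup_{j\ge n}\operatorname{supp}y_j}$.
\end{lemma}

\begin{proof}
Since $b$ is integrable, we can choose $h_j\in(0,1/2)$ such that
\begin{equation}\label{hj}
\|y_j\|_{L^\infty}\int_O|b(r)|\,dr\le2^{-j}\qquad\text{whenever }O\subset(0,T),\ |O|\le(1+T)h_j .
\end{equation}
Divide $\{y_j\ne0\}$ into finitely many intervals $I$ of length at most $h_j$, on each of which $y_j$ has a constant value $y_{j,I}$. Let $\chi_{j,I}$ be continuous with values in $[0,1]$, zero outside $I$, and equal to $1$ on $I$ except on a set of measure at most $h_j|I|$. Put $\theta_j=\|y_j\|_{L^2}^{1/2}$. For the index $k=(j,I)$ set $w_k=1$ and
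\[
g_k=\theta_j\chi_{j,I},\qquad a_k=\frac{|y_{j,I}|\,|I|^{1/2}}{\theta_j},\qquad n_k=\frac{y_{j,I}}{|D|\,|y_{j,I}|}.
\]
For fixed $j$ we have $\sum_Ia_k^2=\|y_j\|_{L^2}$ and $\sum_Ig_k^2\le\|y_j\|_{L^2}$. These parameters are therefore allowed.

If $I$ lies to the right of $t$, then $S^k_t=0$ and $v_k(t)=v_k(0)\le\theta_j^2|I|$. By \eqref{rho},
\[
\rho_k(t)m_k(t)\ge\bar\rho_km_k(t)\ge c\int_I\chi_{j,I}(s)^2\la y_j(s),b(s-t)\ra\,ds,\qquad c=\frac{\sqrt{2/\pi}}{|D|}.
\]
Fix $j$ and sum over these intervals. The part of $(t,T_1)\cap\{y_j\neq0\}$ that we miss consists of at most one interval and of the sets where $\chi_{j,I}<1$. Its measure is at most $(1+T)h_j$. By \eqref{hj}, the sum is at least
\[
c\Big(\int_t^{T_1}\la y_j(s),b(s-t)\ra\,ds-2^{-j}\Big).
\]
We now sum over $j$ and apply Proposition \ref{adj}(i) and (iii). The inclusion for $\N$ is Proposition \ref{adj}(ii).
\end{proof}

\subsection{Main result}

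Under {\bf(S)}, the resolvent of $A$ is non-compact exactly when, for some $R$, the spectral subspace $H_1$ of $-A$ associated with $[0,R]$ is infinite dimensional. If $D\neq0$, then {\bf(R)} holds with this $H_1$. A generator with compact resolvent can be brought to this case by adjoining ordinary differential equations: replacing $H$ by $H\oplus\ell^2$ and $A$ by $A\oplus(-I)$ does not change $\kappa$.

\begin{theorem}\label{main}
Let $A$ and $D$ satisfy {\bf(A.1)}, {\bf(A.4)} and {\bf(S)}, and let $A$ have non-compact resolvent. Let $T_0<T$, and let $E\subset[0,T_0]$ be nonempty. The following are equivalent.
\begin{enumerate}
\item[(a)] $E$ is polar.
\item[(b)] For some choice of the remaining data satisfying {\bf(A)} and {\bf(B)}, and some admissible control, $\mathbb P(t\in\N)>0$ for every $t\in E$.
\item[(c)] There is a problem satisfying {\bf(A)} and {\bf(B)} that blows up on $E$, and whose optimal control has $E\subset\N\subset\overline E$ almost surely.
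\end{enumerate}
In (c) one can take $U_{ad}=[0,1]$, no boundary noise, one real Brownian motion, $F$ linear and $G$ affine in the state.
\end{theorem}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Theorem \ref{upper}(ii).

Assume (a), so that $D\ne0$, and fix $T_1\in(T_0,T)$. Let $f\ge0$ be square integrable with $\mathcal Uf=\infty$ on $E$. For $t\in[0,T_0]$, the kernel of $\mathcal U$ is square integrable over $\{s>T_1\}$ and over $\{\zeta\le R\}$. We may therefore assume that $f$ vanishes outside $[0,T_1]\times(R,\infty)$.

Choose step functions $f_j$ on $[0,T_1]$, with values in $L^2((R,\infty),\nu)$, such that $\|f-f_j\|_{L^2}\le2^{-j}$. Put $f_0=0$, and let $z_j=|f_j-f_{j-1}|$, the absolute value being taken pointwise in $\zeta$. The $z_j$ are step functions with values in $\mathcal C$, and $\|z_j\|_{L^2}\le C2^{-j}$. Also $f\le\sum z_j$ almost everywhere, so $\sum_j\mathcal Uz_j=\infty$ on $E$.

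Since $\kappa$ is finite away from $0$, we can choose $d_j\downarrow0$ so slowly that $\sum2^{-j}\kappa(2d_j)^{1/2}<\infty$. The set $E_{d_j}$ is a finite union of intervals, so $y_j=z_j1_{E_{d_j}}$ is again a step function. For $t\in E$,
\[
0\le\mathcal Uz_j(t)-\mathcal Uy_j(t)\le\|z_j\|_{L^2}\Big(\int_{d_j}^\infty|b(r)|^2dr\Big)^{1/2}\le C2^{-j}\kappa(2d_j)^{1/2}.
\]
Hence $\sum_j\mathcal Uy_j(t)=\sum_j\int_t^{T_1}\la y_j(s),b(s-t)\ra ds=\infty$ on $E$. We discard the $y_j$ that are zero, and Lemma \ref{steps} gives (c).
\end{proof}

In particular, the nonempty compact subsets of $[0,T)$ that occur as the exact exceptional set of an optimal control are the polar ones.

\begin{corollary}\label{iff}
Let $A$ and $D$ be as in Theorem \ref{main}, and fix $t<T$. The trace $B^*Y_t$ exists almost surely, for every optimal control of every problem satisfying {\bf(A)} and {\bf(B)}, if and only if $\int_0^T|e^{rA}B|^2dr<\infty$. This is equivalent to $D\in D((-A)^{1/2})$.
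\end{corollary}

\begin{proof}
Both conditions say that $\kappa(0)<\infty$. By \eqref{energy}, they fail exactly when $\{t\}$ is polar.
\end{proof}

This is also the condition under which white noise entering through $B$ produces an $H$-valued state \cite{DZ}. The corollary shows that it governs the adjoint process even in problems with no boundary noise.

\subsection{The case of two control values}

In problems of type I, one real control value encodes infinitely many decisions. Under a stronger assumption on $E$, an on--off control is enough.

\begin{theorem}\label{two}
Let $A$ and $D$ be as in Theorem \ref{main}. Let $E\subset[0,T)$ be nonempty and compact, with
\begin{equation}\label{mink}
\limsup_{\delta\downarrow0}\ \delta\,|b(\delta)|\,|E_{2\delta}|^{-1/2}=\infty .
\end{equation}
Then a problem of type II, with $U_{ad}=\{0,1\}$ and $\Xi=\ell^2$, blows up on $E$ and has $\N=E$ almost surely.
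\end{theorem}

\begin{proof}
Let $t^*=\max E$ and $T_1\in(t^*,T)$. Choose $\delta_k\to0$ with $\delta_k|b(\delta_k)|\ge4^k\ell_k^{1/2}$, where $\ell_k=|E_{2\delta_k}|$. Then $\ell_k\to0$, because $\delta|b(\delta)|\le C\delta^\alpha$. Also $|b(\delta_k)|\to\infty$, because $\ell_k\ge\delta_k$. We may thus assume that $t^*+2\delta_k+2\ell_k<T_1$ and $|\Pi_0b(\delta_k)|\ge|b(\delta_k)|/2$.

Let $\chi_k$ be the sum of two continuous functions from $[0,T]$ to $[0,1]$ with equal $L^2$ norms. The first equals $1$ on $E+[0,\delta_k]$ and vanishes outside $E_{2\delta_k}$. The second vanishes outside $(t^*+2\delta_k,t^*+2\delta_k+2\ell_k)$. Take $(w_k)$ orthonormal and
\[
a_k=2^{-k},\qquad g_k=2^{-k}\chi_k,\qquad n_k=\frac{\Pi_0b(\delta_k)}{|D|\,|\Pi_0b(\delta_k)|}.
\]
By the spectral theorem, $r\mapsto\la n_k,b(r)\ra$ is nonnegative and nonincreasing. So for $t\in E$,
\[
m_k(t)\ge4^{-k}\delta_k\la n_k,b(\delta_k)\ra\ge c\,\ell_k^{1/2}.
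\]
Since $v_k(0)\le2\cdot4^{-k}\ell_k$, we have $\bar\rho_k\ge c\,\ell_k^{-1/2}$. Hence $\bar\rho_km_k\ge c$ on $E$.

The events $\Omega_k=\{\sup_t|S^k_t|^2\le v_k(0)\}$ are independent and have the same positive probability. Almost surely, infinitely many of them occur. For $t\in E$ we have $v_k(0)/2\le v_k(t)\le v_k(0)$, so \eqref{rho} gives $\rho_k(t)\ge e^{-1}\bar\rho_k$ on $\Omega_k$. By Proposition \ref{adj}(i) and (iii), the problem blows up on $E$. The supports of the $g_k$ shrink to $E$, so $\N\subset E$ by part (ii).
\end{proof}

\subsection{The case of a convex problem}

The state equations above are affine, and in Theorem \ref{main} the control set is convex. The next result shows that the cost cannot be convex as well. It needs neither {\bf(S)} nor {\bf(R)}.

\begin{theorem}\label{convex}
Assume {\bf(A)} and {\bf(B)}, with $\gamma=0$ and any $\alpha>0$. Let $F$ and $G$ be affine in $x$, let $U_{ad}$ and $h$ be convex, and let $l(t,\cdot,\cdot)$ be convex on $H\times U_{ad}$. Then for every optimal control, almost surely $\N=\emptyset$ and $B^*Y$ is continuous on $[0,T)$.
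\end{theorem}

\begin{proof}
Fix $T'<T$; constants may depend on it. We claim that
\begin{equation}\label{Zb}
|Z_s|_{L_2}\le C(1+|\bar X_s|)\qquad\text{a.e. on }\Omega\times(0,T').
\end{equation}
The process $Y$ is bounded, by \eqref{dual} and {\bf(B)}. So \eqref{Zb} implies that $\Psi=F_x^*Y+G_x^*Z-l_x$ lies in $L^q(\Omega\times(0,T'))$ for every finite $q$, and Proposition \ref{cont} applies with $q>1/\alpha$. To prove the claim we use the familiar fact that a convex and semiconcave function has a Lipschitz gradient.

Let $t<\tau=t+\delta\le T'$ and $\Lambda\in\F_t$, and write $\E^\Lambda=\E[1_\Lambda\,\cdot\,]$. On a product space, replace the increments of $(W,\tilde W)$ on $[t,\tau]$ by an independent copy. Let $\bar u',\bar X',Y'$ be the same functionals of the modified noise, and let $(\mathcal G_s)$ be the filtration generated by both noises. For $x\in L^2(\mathcal G_\tau;H)$ put
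\[
V(x)=\inf_u\ \E^\Lambda\Big[\int_\tau^Tl(s,X_s,u_s)\,ds+h(X_T)\Big],\qquad X_\tau=x,
\]
the infimum being over $(\mathcal G_s)$-predictable controls with values in $U_{ad}$. The function $V$ is finite and convex.

The control $\bar u$ attains $V(\bar X_\tau)$. Otherwise we could fix the independent copy in a better control, by Fubini's theorem, and use the result on $\Lambda\times(\tau,T]$ to lower $J(\bar u)$. By symmetry, $\bar u'$ attains $V(\bar X'_\tau)$.

Set $|y|_*^2=\int_0^{T-\tau}|e^{rA}y|^2dr+|e^{(T-\tau)A}y|^2$, so that $|y|_*\le C|y|$. Since the equation is affine, adding $\eta$ to the initial state adds exactly $X^{\tau,\eta}$ to the solution. The bounds on $\mathcal K$ in the proof of Proposition \ref{rep} give
\[
\E^\Lambda\Big[\int_\tau^T|X^{\tau,\eta}_s|^2ds+|X_T^{\tau,\eta}|^2\Big]\le C\,\E^\Lambda|\eta|_*^2 .
\]
Relation \eqref{dual} extends to $\mathcal G_\tau$-measurable $\eta$ by conditioning on the copy. As $l_x$ and $h_x$ are Lipschitz, we obtain
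\begin{equation}\label{c11}
0\le V(\bar X_\tau+\eta)-V(\bar X_\tau)+\E^\Lambda\la Y_\tau,\eta\ra\le C\,\E^\Lambda|\eta|_*^2 .
\end{equation}
The upper bound comes from using the control $\bar u$. The lower bound follows by convexity from the upper bound at $-\e\eta$, as $\e\to0$. The same inequalities hold with primes.

Let $\Delta=\bar X'_\tau-\bar X_\tau$. We combine the upper bound in \eqref{c11} at $\eta$, the primed lower bound at $\eta-\Delta$, and the primed upper bound at $-\Delta$. The values of $V$ cancel, leaving
\[
\E^\Lambda\la Y_\tau-Y_\tau',\eta\ra\le C\,\E^\Lambda|\eta|^2+C\,\E^\Lambda|\Delta|_*^2 .
\]
Take for $\eta$ a small multiple of $Y_\tau-Y'_\tau$. Given $\F_t$, the variables $Y_\tau$ and $Y'_\tau$ are independent with the same law. Therefore
\begin{equation}\label{varY}
2\,\E^\Lambda|Y_\tau-\E_tY_\tau|^2=\E^\Lambda|Y_\tau-Y'_\tau|^2\le C\,\E^\Lambda|\Delta|_*^2\le C\,\E^\Lambda|\bar X_\tau-e^{\delta A}\bar X_t|_*^2 .
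\end{equation}

We estimate the four integrals in $\bar X_\tau-e^{\delta A}\bar X_t$. For $z=\int_t^\tau b(\tau-s)\bar u_sds$ we have $|e^{rA}z|\le C\int_r^{r+\delta}|b|$. This function of $r$ is bounded, has integral at most $C\delta$, and is at most $C\delta$ at $r=T-\tau$. Hence $|z|_*^2\le C\delta$. The boundary noise contributes at most $C\delta\,\mathbb P(\Lambda)$, by {\bf(A.5)}. The terms with $F$ and $G$ contribute at most $C\,\E^\Lambda\int_t^\tau(1+|\bar X_s|^2)ds$.

Now write \eqref{bsde} in mild form on $[t,\tau]$, subtract the conditional expectation given $\F_t$, and use \eqref{varY}. We get
\[
\E^\Lambda\int_t^\tau|e^{(s-t)A^*}Z_s|_{L_2}^2ds\le C\,\E^\Lambda\int_t^\tau\big(1+|\bar X_s|^2+\delta|\Psi_s|^2\big)ds .
\]
Sum this over a partition of $[t,t']\subset[0,T']$, and let the mesh tend to zero. The result is $\E^\Lambda\int_t^{t'}|Z_s|_{L_2}^2ds\le C\,\E^\Lambda\int_t^{t'}(1+|\bar X_s|^2)ds$. The sets $\Lambda\times(t,t']$ form a semiring generating the predictable $\sigma$-algebra, so \eqref{Zb} follows.
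\end{proof}

\section{Applications}

\subsection{Example 1: Dirichlet control of the heat equation}

Consider \eqref{heat} in $H=L^2(0,\infty)$. After the normalization of Section 2, $A=\partial_\xi^2-1$ with the Dirichlet condition, and $D(\xi)=e^{-\xi}$. The operator $A$ is self-adjoint with continuous spectrum, and {\bf(A.4)} holds for $\alpha<1/4$. We have
\[
b(r)(\xi)=\frac{\xi\,e^{-r-\xi^2/(4r)}}{\sqrt{4\pi r^3}},\qquad|b(r)|^2=\frac{e^{-2r}}{\sqrt{32\pi r^3}} .
\]
Thus $\kappa(t)$ is comparable to $|t|^{-1/2}$ for $|t|\le T$. The function $e^\delta\xi\,b(\delta)(\xi)$ is a probability density that concentrates at $0$ as $\delta\to0$. Hence $B^*y=\lim_{\xi\to0}y(\xi)/\xi$ whenever this limit is finite, and $b(\delta)^*y\to-\infty$ forces $\liminf_{\xi\to0}y(\xi)/\xi=-\infty$.

By Theorem \ref{main} and \eqref{energy}, a Borel set $E\subset[0,T_0]$, $T_0<T$, can consist of exceptional times exactly when its Riesz capacity of order $1/2$ is zero. For instance, $E$ may be the set of rational points of $[0,T_0]$.

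Condition \eqref{mink} becomes $\liminf_{\delta\to0}\delta^{-1/2}|E_\delta|=0$. It holds for the symmetric Cantor set in $[0,T_0]$ whose $n$-th generation consists of $2^n$ intervals of length $T_04^{-n}/(n+1)$. This set has Hausdorff dimension $1/2$. By Theorem \ref{two}, it is the exceptional set of a problem with $U_{ad}=\{0,1\}$.

For $\gamma=0$, the nonlocal dependence of the noise on the state is necessary in this example.

\begin{proposition}
For equation \eqref{heat}, assume {\bf(A)} and {\bf(B)} with $\gamma=0$. Suppose that, for an orthonormal basis $(w_i)$ of $\Xi$, each map $y\mapsto(G_x(t,x)y)w_i$ is multiplication by a function $c_i(t,x,\cdot)$, with $\sum_ic_i^2\le C$. Then $\N=\emptyset$ almost surely, for every admissible control.
\end{proposition}

\begin{proof}
Apply It\^o's formula, after spectral truncation, to $|Y_t|^2$ and to $(T-t)|(-A)^{1/2}Y_t|^2$. The first gives $\E\int_0^T|(-A)^{1/2}Y_t|^2dt<\infty$. The second gives
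\[
\E\int_0^T(T-t)|(-A)^{1/2}Z_t|_{L_2}^2dt\le\E\int_0^T\big(|(-A)^{1/2}Y_t|^2+T|\Psi_t|^2\big)dt<\infty .
\]
Since $D((-A)^{1/2})=H^1_0(0,\infty)$, Hardy's inequality shows that $\hat\Psi=\xi^{-1}G_x^*Z=\sum_ic_i\,\xi^{-1}Zw_i$ belongs to $L^2(\Omega\times(0,T');H)$ for every $T'<T$. The process $\Psi-G_x^*Z$ is bounded, and $|\xi\,b(r)|\le Cr^{-1/4}$. So the integrand in \eqref{trace} is at most
\[
C(s-t)^{-3/4}+C(s-t)^{-1/4}\sup_r|\E_r\hat\Psi_s| .
\]
By the inequalities of Doob and Cauchy--Schwarz, almost surely this is integrable near $s=t$ for every $t<T$.
\end{proof}

\subsection{Example 2: sharpness in the exponent $\alpha$}

For a self-adjoint $A$ and a scalar control, $\alpha=1/2$ implies $|b|\in L^2$, and Proposition \ref{cont} excludes exceptional times. For general analytic semigroups this endpoint fails. We use diagonal operators on a conditional basis, a device taken from Baillon and Cl\'ement \cite{BC}; see also \cite{LM}.

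\begin{theorem}\label{sharp}
In each of the following cases there is a problem satisfying {\bf(A)} and {\bf(B)}, with no boundary noise and with a unique optimal control, that has the stated property almost surely.
\begin{enumerate}
\item[(i)] For any given $\alpha\in(0,1/2)$: the set $\N$ has Hausdorff dimension $1-2\alpha$.
\item[(ii)] For $\alpha=1/2$ and any given $t_0\in[0,T)$: $\N=\{t_0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\nu(d\zeta)=\zeta^{-1-2\alpha}(\log\zeta)^{-2}d\zeta$ on $(2,\infty)$. Let $H=L^2(\nu)$, let $A$ be multiplication by $-\zeta$, and let $D=1$. The hypotheses of Theorem \ref{main} hold with the exponent $\alpha$, and $\kappa(t)\ge c\,t^{2\alpha-1}|\log t|^{-2}$ for small $t>0$.

A symmetric self-similar Cantor set of dimension $d$ in $[0,T/2]$ is covered by $2^n$ disjoint intervals of length at most $T2^{-n/d}$. Every probability measure on it therefore has energy at least $2^{-n}\kappa(T2^{-n/d})$. If $d<1-2\alpha$, this tends to infinity, so the set is polar. A countable union of such sets, with $d\uparrow1-2\alpha$, is polar and has dimension $1-2\alpha$. We conclude by Theorems \ref{main} and \ref{upper}(i).

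(ii) Let $H_0=L^2((0,\pi),\xi^{1/2}d\xi)$. The functions $s_n(\xi)=\sin n\xi$, $n\ge1$, form a Schauder basis of $H_0$ \cite{Ba}. The biorthogonal vectors $s_n^*=\frac2\pi\xi^{-1/2}\sin n\xi$ are bounded in $H_0$. On any Schauder basis, the multiplier $A_0s_n=-4^ns_n$ generates an exponentially stable analytic semigroup, and its fractional powers act diagonally \cite[Section 9.1]{Haa}.

The function $z(\xi)=\xi^{-1/2}$ belongs to $H_0$, and its coefficients are
\[
z_n=\la z,s_n^*\ra=\frac2{\pi\sqrt n}\int_0^{n\pi}\frac{\sin r}{\sqrt r}\,dr\ge\frac c{\sqrt n}.
\]
Take $H=H_0\oplus\ell^2$, $A=A_0\oplus(-I)$ and $D=(-A_0)^{-1/2}z$. Then {\bf(R)} holds, and {\bf(A.4)} holds with $\alpha=1/2$. Moreover $\la s_n^*,b(r)\ra=2^nz_ne^{-4^nr}$, so $s_n^*\in\mathcal C$.

Fix $T_1\in(t_0,T)$. For $n$ large put
\[
\phi_n=\frac{2^n}{\sqrt n\,\log n}\,1_{[t_0+4^{-n},\,t_0+2\cdot4^{-n}]}\,s_n^* .
\]
These functions have disjoint supports in $[0,T_1]$, and
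\[
\|\phi_n\|_{L^2}^2\le\frac C{n\log^2n},\qquad\int_{t_0}^{T_1}\la\phi_n(s),b(s-t_0)\ra\,ds\ge\frac c{n\log n}.
\]
The first sequence is summable and the second is not. We can therefore add the $\phi_n$ in finite consecutive blocks $y_j$ with $\sum_j\|y_j\|_{L^2}<\infty$. Their supports shrink to $t_0$, and Lemma \ref{steps} gives $\N=\{t_0\}$.
\end{proof}

Thus the condition $\alpha>1/2$ in \cite[Proposition 3.1]{G} cannot be replaced by $\alpha\ge1/2$.

\end{document}
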